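# Augmented Lagrangian method on semidefinite lifts of p-order and power cones: the optimal convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program over a $p$-order cone or a power cone with rational parameter can be solved directly, or rewritten over second-order or semidefinite cones. We determine what the rewriting costs the augmented Lagrangian method with exact subproblems and a fixed penalty. We consider smooth, strongly convex semialgebraic programs with a surjective affine constraint map, on which the direct method converges linearly. For $p\ne2$, on every strictly feasible semidefinite lift, of any size, the method converges sublinearly on one fixed projection problem, from an open set of initial multipliers. The best worst-case primal error over all such lifts has order $k^{-1}$ if $p\ge4/3$ and $k^{-p/(4-2p)}$ if $p<4/3$. Some lift retains linear convergence on all strictly complementary programs of this class exactly when $p\ge4/3$. For power cones we obtain the corresponding rates, and the range is $1/4\le\alpha\le3/4$. Finally, a strictly feasible lift of the $p$-order cone with bounded fibres can retain the KKT error bound at all strictly complementary boundary solutions exactly when $p\in\{4/3,2,4\}$.

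**Keywords.** $p$-order cone; power cone; semidefinite lift; augmented Lagrangian method; convergence rate

**2020 Mathematics Subject Classifications.** 90C22; 90C25; 65K05; 14P10

## 1. Introduction

The subject of this paper is the conic program

$$
(\mathrm P)\qquad \min\ f(x)\quad\text{s.t.}\quad G(x)\in K,
$$

where $K\subset\mathbb R^m$ is a proper cone (closed, convex, pointed, with nonempty interior). The leading examples are the $p$-order cone and the power cone,

$$
\mathcal K_p:=\{(t,\xi)\in\mathbb R\times\mathbb R^l:\|\xi\|_p\le t\},\qquad 
\mathcal P_\alpha:=\{(u,t,\xi)\in\mathbb R_+^2\times\mathbb R:|\xi|\le u^\alpha t^{1-\alpha}\},
$$

with $l\ge2$, $1<p<\infty$ and $0<\alpha<1$. For rational $p$ and $\alpha$ they have *lifts*

$$
K=\{s:\ As+By\in\mathcal C\ \text{ for some }y\}, \tag{1}
$$

where $\mathcal C$ consists of second-order or semidefinite cones and linear constraints [2]. One may then solve, in place of (P),

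$$
(\mathrm P_{\rm lift})\qquad \min\ f(x)\quad\text{s.t.}\quad AG(x)+By\in\mathcal C .
$$

Lu, Ma, Xue and Chen [1] analysed the augmented Lagrangian method (ALM) for circular cones. Under constraint nondegeneracy and the strong second-order sufficient condition, they obtained linear convergence with ratio $O(1/\tau)$, where $\tau$ is the penalty parameter. They argued that non-self-dual cones should be treated directly, and they named $p$-order and power cones as cases to be studied next. For a circular cone, the reformulation is only an invertible scaling. For $\mathcal K_p$ and $\mathcal P_\alpha$, it introduces auxiliary variables and can be chosen in infinitely many ways. We ask whether some choice matches the direct method and, if none does, how close the best one comes.

The rate of ALM for a given formulation has been studied extensively; see [3,4,5] for convex programs and [6,7] for nonconvex ones. Error bounds are known for semidefinite systems [8] and for $p$-order cones [9]. Ding, Lu and Yang [10] recently derived the KKT error bound, and from it local linear convergence of splitting methods, from strict complementarity and a quadratic facial condition. The theory of lifts mainly concerns existence and size [11,12], and comparisons of natural and extended formulations have been computational [13]. We know of no earlier lower bound on a convergence rate that holds for all lifts of a cone.

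We work with *regular* programs (Definition 2.3), a convex class satisfying the hypotheses of [1] in a strong form, and with strictly feasible lifts. Put $q=p/(p-1)$ for $\mathcal K_p$ and $q=1/\min\{\alpha,1-\alpha\}$ for $\mathcal P_\alpha$. Our contributions are as follows.

(a) For rational $q\neq2$, we determine the best worst-case rate of ALM over all lifts (Theorem 4.3). In the table, $\Lambda$ is the set of multipliers. One explicit second-order cone lift attains all the entries in the last two rows.

| formulation | $\lVert x^k-x^*\rVert$, all regular programs | $\operatorname{dist}(\lambda^k,\Lambda)$, strictly complementary ones |
|---|---|---|
| direct | linear | linear |
| best lift, $q\le4$ | $k^{-1}$ | linear |
| best lift, $q>4$ | $k^{-q/(2q-4)}$ | $k^{-2/(q-4)}$ |

(b) For any proper cone, any lift and any regular program with $G(x^*)=0$, we prove a gap theorem. Either ALM converges linearly near the relative interior of $\Lambda$, or its primal error is at least of order $1/k$ from an open set of initial multipliers. Two geometric properties of the dual cone each force the second case for all lifts (Theorem 4.2).

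(c) For lifts of $\mathcal K_p$ with bounded fibres, we show that the KKT error bound can be retained at all strictly complementary boundary solutions exactly when $p\in\{4/3,2,4\}$ (Theorem 4.4).

Section 2 describes lifts and the method. Section 3 bounds the growth of the lifted dual function from both sides. Section 4 converts these bounds into rates, and Section 5 concludes.

### 1.1. Notations

All spaces are Euclidean. We write $K^*$ for the dual cone, $\Pi_S$ for the projection onto $S$, and $\delta_S$ for the indicator function of $S$. The relative interior and affine hull are denoted by $\operatorname{ri}$ and $\operatorname{aff}$. The letters $c,C$ stand for positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Preliminaries

### 2.1. Lifts

**Definition 2.1 (Lift):** A *lift* of $K$ is a representation (1) with linear maps $A,B$ and $\mathcal C=\{0\}\times\mathcal C_0$, where $\mathcal C_0$ is a finite product of semidefinite cones and circular cones. We always require strict feasibility: $As+By\in\operatorname{ri}\mathcal C$ for some $(s,y)$. The lift has *bounded fibres* if $By\in\mathcal C$ implies $y=0$.

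Linear inequalities and second-order cones are included. Any such representation becomes strictly feasible when $\mathcal C$ is replaced by a suitable face.

There are linear maps $J,J'$ into the symmetric matrices such that, for $z\in\operatorname{span}\mathcal C$ and all $\lambda$,

$$
z\in\mathcal C\iff Jz\succeq0,\qquad \lambda\in\mathcal C^*\iff J'\lambda\succeq0,\qquad \langle z,\lambda\rangle=\operatorname{tr}(Jz\,J'\lambda). \tag{2}
$$

For a second-order cone, take $Jz=z_0I+\sum z_iE_i$ with anticommuting traceless symmetric involutions $E_i$, and let $J'$ be $J$ divided by the matrix order. A circular cone is a rescaled second-order cone, and products are handled blockwise.

Set $D:=\mathcal C^*\cap\ker B^T$ and $\pi:=A^T$. By (2), the cone $D$ is spectrahedral.

**Lemma 2.2 (Bounded preimages):** *We have $\pi D=K^*$, and every $v\in K^*$ has a preimage $\lambda\in D$ with $\|\lambda\|\le C\|v\|$.*

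**Proof:** The inclusion $\pi D\subset K^*$ follows from (1). For $v\in K^*$, the program $\inf\{\langle v,s\rangle:As+By\in\mathcal C\}$ is strictly feasible and has value $0$. Its dual is therefore solvable, which gives $\lambda\in D$ with $\pi\lambda=v$.

For a fixed strictly feasible $(s,y)$, the identity $\langle\lambda,As+By\rangle=\langle v,s\rangle$ bounds the $\mathcal C_0^*$-component of $\lambda$ by $C\|v\|$. The remaining component need only solve a consistent linear system with right-hand side $O(\|v\|)$. Choose its least-norm solution. ■

### 2.2. The augmented Lagrangian method

**Definition 2.3 (Regular program):** The program (P) is *regular* if $f$ is semialgebraic and $C^2$ with $cI\preceq\nabla^2f\preceq CI$, and $G(x)=Mx+b$ with $M$ surjective.

A regular program has a unique solution $x^*$ and a unique multiplier $v^*\in K^*$. With $s^*:=G(x^*)$, we have $\langle s^*,v^*\rangle=0$. Every complementary pair $(s^*,v^*)$ arises from the projection of $s^*-v^*$ onto $K$, which is a regular program.

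Fix $\tau>0$. ALM for $(\mathrm P_{\rm lift})$ minimizes

$$
f(x)+\tfrac1{2\tau}\|\Pi_{\mathcal C^*}(\lambda^k-\tau(AG(x)+By))\|^2
$$

over $(x,y)$, and takes the projection at the minimizer as $\lambda^{k+1}$. Since $D^*=\operatorname{cl}(\mathcal C+\operatorname{range}B)$, Moreau's decomposition eliminates $y$:

$$
x^{k+1}=\operatorname*{argmin}_x\Big\{f(x)+\tfrac1{2\tau}\|\Pi_D(\lambda^k-\tau AG(x))\|^2\Big\},\qquad \lambda^{k+1}=\Pi_D(\lambda^k-\tau AG(x^{k+1})). \tag{3}
$$

We use (3) as the definition when the infimum over $y$ is not attained. The *direct method* is (3) with $A=I$ and $D=K^*$. Define

$$
\vartheta(v):=f^*(M^Tv)+\langle v,b\rangle,\qquad \varphi(\lambda):=\vartheta(\pi\lambda)-\vartheta(v^*)+\delta_D(\lambda),\qquad \Lambda:=D\cap\pi^{-1}(v^*).
$$

The following lemma is a case of Rockafellar's description of ALM [3].

**Lemma 2.4 (Dual form of the method):** *For a regular program, $\lambda^{k+1}=\operatorname{prox}_{\tau\varphi}(\lambda^k)$. Moreover, for $\lambda\in D$ and $k\ge1$,*

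$$
\varphi(\lambda)\asymp\langle s^*,\pi\lambda\rangle+\|\pi\lambda-v^*\|^2,\qquad \|x^k-x^*\|\asymp\|\pi\lambda^k-v^*\|. \tag{4}
$$

**Proof:** Stationarity in (3) gives $x^{k+1}=\nabla f^*(M^T\pi\lambda^{k+1})$. This proves the second relation, and shows that $G(x^{k+1})=\nabla\vartheta(\pi\lambda^{k+1})$. The update in (3) then reads $(\lambda^k-\lambda^{k+1})/\tau\in\partial\varphi(\lambda^{k+1})$. Finally, $cI\preceq\nabla^2\vartheta\preceq CI$ and $\nabla\vartheta(v^*)=s^*$, which gives the first relation. ■

Thus $\varphi\ge0$, and its zero set is $\Lambda$.

### 2.3. Contact orders

A cone $S$ has *contact order* $a>1$ at $v$ along $h$ if $\operatorname{dist}(v+\sigma h,S)\asymp|\sigma|^a$ as $\sigma\to0$ from both sides.

By symmetry we take $\alpha\le1/2$, and for $\mathcal P_\alpha$ we put $p:=1/(1-\alpha)$. Then $1/p+1/q=1$ in both families. Recall that $\mathcal K_p^*=\mathcal K_q$ and $\mathcal P_\alpha^*=\operatorname{diag}(\alpha,1-\alpha,1)\mathcal P_\alpha$. Set

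$$
\begin{array}{llll}
\mathcal K_p:&\bar s=(1,-e_1),&\bar v=(1,e_1),&h=(0,e_2);\\
\mathcal P_\alpha:&\bar s=(1,0,0),&\bar v=(0,1,0),&h=(0,0,1).
\end{array} \tag{5}
$$

In each row the three vectors are mutually orthogonal. Along $h$, the cone $K$ has contact order $p$ at $\bar s$, and $K^*$ has contact order $q$ at $\bar v$.

The proper nonzero faces of these cones and their duals are rays. Hence $(s^*,v^*)$ is strictly complementary exactly when one of the two vectors is interior to its cone, or both are nonzero. In particular, $(\bar s,\bar v)$ is strictly complementary.

## 3. Properties of the lifted dual function

Put $r(\lambda):=\operatorname{dist}(\lambda,\operatorname{aff}\Lambda)$. The following two conditions will give upper and lower bounds on the rate.

- $(\mathrm U_d)$: On each bounded set, $\varphi\ge c\operatorname{dist}(\cdot,\Lambda)^d$.
- $(\mathrm L_d)$: There is a bounded sequence $\lambda_j$ with $0<\varphi(\lambda_j)\to0$ and $\varphi(\lambda_j)\le Cr(\lambda_j)^d$.

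### 3.1. Obstructions valid for every lift

Let $E=\operatorname{span}D$ and fix $\hat\lambda\in\operatorname{ri}D$. Compressing $J'$ to the range of $J'\hat\lambda$ gives $D=\{\lambda\in E:\mathcal A\lambda\succeq0\}$ with $\mathcal A\hat\lambda\succ0$. Fix $\lambda^\circ\in\operatorname{ri}\Lambda$ and choose a basis in which

$$
\mathcal A\lambda=\begin{pmatrix}P(\lambda)&Q(\lambda)\\Q(\lambda)^T&Z(\lambda)\end{pmatrix},\qquad P(\lambda^\circ)\succ0,\quad Q(\lambda^\circ)=0,\quad Z(\lambda^\circ)=0 .
$$

Since $\lambda^\circ\in\operatorname{ri}\Lambda$, the maps $Q$ and $Z$ vanish on $\operatorname{aff}\Lambda$. Define

$$
L:=\operatorname{aff}\Lambda-\lambda^\circ,\qquad T:=\{\zeta\in E:Z(\zeta)\succeq0\},\qquad F:=\{\zeta\in E:Q(\zeta)=0,\ Z(\zeta)=0\}.
$$

Then $L\subset F\cap\ker\pi$, and both $D$ and $D-\lambda^\circ$ lie in $T$. We use three standard facts (compare [8] and [14, Section 5.3]).

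**(F1)** If $\zeta\in F$, then $v^*\pm\sigma\pi\zeta\in K^*$ for small $\sigma$, because $\lambda^\circ\pm\sigma\zeta\in D$.

**(F2)** If $\zeta\in T$, then $\lambda^\circ+\sigma\zeta+\kappa\sigma^2\hat\lambda\in D$ for some $\kappa$ and all small $\sigma>0$. Indeed, the Schur complement is
$$\sigma Z(\zeta)+\sigma^2\big[\kappa Z(\hat\lambda)-Q(\zeta)^TP(\lambda^\circ)^{-1}Q(\zeta)\big]+O(\sigma^3),$$
and $Z(\hat\lambda)\succ0$.

**(F3)** On bounded subsets of $D$, we have $\operatorname{dist}(\lambda,F)^2\le C\operatorname{tr}Z(\lambda)\le C'r(\lambda)$. The first inequality follows from $\|Q\|^2\le\|P\|\,\|Z\|$. The second holds because $Z$ is linear and vanishes on $\operatorname{aff}\Lambda$.

**Lemma 3.1 (Dichotomy):** *Exactly one of the following holds.*

(a) *$r(\lambda)\le C\|\pi\lambda-v^*\|$ for all $\lambda\in D$.*

(b) *There are points $\lambda(\sigma)\to\lambda^\circ$ in $D$, as $\sigma\downarrow0$, with $r(\lambda(\sigma))\ge c\sigma$ and $\|\pi\lambda(\sigma)-v^*\|\le C\sigma^2$.*

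*Case (b) holds if the smallest face of $K^*$ containing $v^*$ is not exposed.*

**Proof:** The two cases exclude each other. If some $\zeta\in T\cap\ker\pi$ lies outside $L$, then (F2) gives (b). Otherwise $T\cap\ker\pi=L$, and compactness gives $\|\pi\zeta\|\ge c\|\zeta\|$ on the closed cone $T\cap L^\perp$. Applying this to the $L^\perp$-component of $\lambda-\lambda^\circ$ proves (a).

In the latter situation, $\pi T$ is a closed convex cone containing $K^*$ and $-v^*$. Take $s\in\operatorname{ri}((\pi T)^*)$. It exposes a face of $K^*$ containing $v^*$. Suppose that $\lambda\in D$ and $\langle s,\pi\lambda\rangle=0$. Then $\pi\lambda$ lies in the lineality space of $\pi T$, so $-\pi\lambda=\pi\zeta$ for some $\zeta\in T$. Thus $\lambda+\zeta\in L$, which forces $Z(\lambda)=0$ and hence $\lambda\in F$. By (F1), $\pi\lambda$ lies in the smallest face containing $v^*$. That face is therefore exposed by $s$. ■

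Non-exposed faces were used in [15] to obstruct Lasserre's particular lifts. The next lemma is the quantitative obstruction.

**Lemma 3.2 (Midpoint estimate):** *Suppose that $K^*$ has contact order $a$ at $v^*$ along $h$. Let $\lambda_\pm(\sigma)\in D$ be bounded preimages of $\Pi_{K^*}(v^*\pm\sigma h)$, and let $\lambda(\sigma)$ be their midpoint. Then, for small $\sigma>0$,*

$$
\|\pi\lambda(\sigma)-v^*\|\le C\sigma^a,\qquad r(\lambda(\sigma))\ge c\sigma^2. \tag{6}
$$

*If $a\ne2$, case (b) of Lemma 3.1 holds.*

**Proof:** The first inequality is immediate. We have $v^*\in\pi F$, whereas $h\notin\pi F$ by (F1). Since $\pi\lambda_+=v^*+\sigma h+o(\sigma)$, it follows that $\operatorname{dist}(\lambda_+,F)\ge c\sigma$. By (F3) and $Z(\lambda_-)\succeq0$,

$$
c\sigma^2\le\operatorname{tr}Z(\lambda_+)\le2\operatorname{tr}Z(\lambda(\sigma))\le Cr(\lambda(\sigma)).
$$

Now suppose that case (a) of Lemma 3.1 holds. Then (6) gives $a\le2$. Moreover, the $L^\perp$-component of $(\lambda_+-\lambda^\circ)/\sigma$ is bounded, so it has a cluster point $\zeta\in T$ with $\pi\zeta=h$. By (F2), $\operatorname{dist}(v^*+\sigma h,K^*)=O(\sigma^2)$. Hence $a\ge2$, and so $a=2$. ■

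### 3.2. An optimal lift

Representations of rational powers by iterated geometric means are classical [2], and their combinatorics is that of Reznick's mediated sets [16]. We need one in which every auxiliary exponent is as large as possible.

Let $\beta\in(0,1)\setminus\{1/2\}$ be rational, put $\gamma=\min\{1/2,2\beta\}$, and choose an even $N$ with $N\beta\in\mathbb Z$. Call the multiples $e$ of $1/N$ with $\gamma\le e<1$ *nodes*, and assign *parents* as follows.

- The node $\gamma$ has parents $0$ and $2\gamma$.
- Every other node $e$ has parents $e\pm1/N$.
- The symbol $\xi$ has parents $0$ and $2\beta$ if $\beta<1/2$, and $\beta\pm1/N$ if $\beta>1/2$.

Delete the nodes that cannot be reached from $\xi$ by passing repeatedly to parents. Set $\mu_0=t$ and $\mu_1=u$, and introduce a variable $\mu_e$ for each remaining node. The system $\mathcal T_\beta(u,t,\xi)$ consists of

$$
\begin{pmatrix}\mu_{e'}&\mu_e\\\mu_e&\mu_{e''}\end{pmatrix}\succeq0\quad\text{for each node }e,\qquad 
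\begin{pmatrix}\mu_{e'}&\xi\\\xi&\mu_{e''}\end{pmatrix}\succeq0,
$$

where $e',e''$ are the respective parents.

**Lemma 3.3 (Properties of $\mathcal T_\beta$):**

(a) *The system is solvable exactly when $(u,t,\xi)\in\mathcal P_\beta$. Every solution satisfies $0\le\mu_e\le u^et^{1-e}$. It is strictly feasible when $u,t>0$ and $\xi=0$.*

(b) *Suppose that $u_0,t_0>0$ and $|\xi_0|=u_0^\beta t_0^{1-\beta}$. Every solution with $(u,t,\xi)$ within a small distance $\varepsilon$ of $(u_0,t_0,\xi_0)$ satisfies $\mu_e=u_0^et_0^{1-e}+O(\varepsilon)$.*

**Proof:** Each $\mu_e$, including $\mu_0$ and $\mu_1$, is a diagonal entry of some block and is thus nonnegative. For $u,t>0$, put $\varrho_e=\mu_e/(u^et^{1-e})$. Then $\varrho_0=\varrho_1=1$ and $\varrho_e^2\le\varrho_{e'}\varrho_{e''}$. If $\max\varrho_e>1$, the largest node attaining the maximum violates this inequality. Hence all $\varrho_e\le1$, and $|\xi|\le u^\beta t^{1-\beta}$. If $ut=0$, increase $u$ and $t$ slightly and pass to the limit.

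Conversely, $\mu_e=u^et^{1-e}$ is a solution for every point of $\mathcal P_\beta$. When $u,t>0$ and $\xi=0$, the choice $\varrho_e=\exp(e^2-e)$ is strictly feasible. This proves (a).

In (b), the ratio $|\xi|/(u^\beta t^{1-\beta})$ is $1-O(\varepsilon)$. The ratio of each parent lies between the square of its child's ratio and $1$. Every node is reachable from $\xi$, so all $\varrho_e=1-O(\varepsilon)$. ■

**Lemma 3.4 (An optimal lift):** *Let $K$ be $\mathcal K_p$ or $\mathcal P_\alpha$ with rational $q\ne2$, and put $\nu:=\max\{4,q\}$. There is a lift with bounded fibres, using only semidefinite cones of order at most two, for which every regular program satisfies $(\mathrm U_\nu)$. Every strictly complementary regular program satisfies $(\mathrm U_{\nu/2})$.*

**Proof:** *Step 1: the multiplier cone.* We first construct a cone $D_0=\{w:\mathcal A_0w\in\mathcal C_0\}$ and a linear map $\pi_0$ with $\pi_0D_0=K^*$.

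For $\mathcal K_p$, impose $\mathcal T_{1/q}(u_i,t,\xi_i)$ for $i=1,\dots,l$, together with $\sum u_i\le t$. Put $\pi_0w=(t,\xi)$.

For $\mathcal P_\alpha$, identify $K^*$ with $\mathcal P_\alpha$ by the diagonal scaling. Let $D_1$ be defined by $\mathcal T_\alpha(u,t,\xi)$ and $u\le t$. Let $D_2$ be defined by $\mathcal T_{1-\alpha}(t,u,\xi)$ and $t\le u$. Let $\pi_j$ select $(u,t,\xi)$ from $D_j$, and put $D_0=D_1\times D_2$ and $\pi_0(w_1,w_2)=\pi_1w_1+\pi_2w_2$.

In both cases Lemma 3.3 shows that $\pi_0D_0=K^*$, that the description is strictly feasible, and that $\|w\|\le C\|\pi_0w\|$ on $D_0$. All nodes are at least $2/\nu$.

*Step 2: the lift.* Strict feasibility gives $D_0^*=\mathcal A_0^T\mathcal C_0$. Hence

$$
K=\{s:\ \pi_0^Ts-\mathcal A_0^TY=0\ \text{ for some }Y\in\mathcal C_0\}. \tag{7}
$$

If $s\in\operatorname{int}K$, then $\pi_0^Ts\in\operatorname{int}D_0^*=\mathcal A_0^T(\operatorname{int}\mathcal C_0)$, so (7) is strictly feasible. Pairing the equation with a strictly feasible $w$ shows that the fibres are bounded. The multiplier cone of (7) is $\{(w,\mathcal A_0w):w\in D_0\}$, and we identify it with $D_0$.

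*Step 3: an estimate at boundary points.* Let $v^*\ne0$ be a boundary point of $K^*$, and let $s_0\in K\setminus\{0\}$ be orthogonal to it. For $w$ in a bounded subset of $D_0$, write $\varepsilon=\|\pi_0w-v^*\|$ and $\Delta=\langle s_0,\pi_0w\rangle$, so that $0\le\Delta\le C\varepsilon$. We claim that

$$
\operatorname{dist}(w,\Lambda)\le C(\varepsilon+\Delta^{2/\nu}). \tag{8}
$$

It suffices to consider small $\varepsilon$.

For $\mathcal K_p$, normalize $v^*=(1,\xi^*)$ and $s_0=(1,-n)$, where $n_i=\operatorname{sgn}(\xi_i^*)|\xi_i^*|^{q-1}$. Young's inequality gives

$$
u_i\ge|\xi_i|^qt^{1-q}\ge\ell_i:=qn_i\xi_i-(q-1)|\xi^*_i|^qt,\qquad \sum_i(u_i-\ell_i)\le t-\sum_i\ell_i=q\Delta .
$$

If $\xi_i^*\ne0$, then $u_i=|\xi_i^*|^q+O(\varepsilon)$, and Lemma 3.3(b) applies to the $i$th system. If $\xi_i^*=0$, then $u_i\le q\Delta$, and Lemma 3.3(a) bounds its auxiliary variables by $C\Delta^{2/\nu}$. This proves (8).

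For $\mathcal P_\alpha$, write $v^*=(u^*,t^*,\xi^*)$. Suppose first that $u^*<t^*$. Then $s_0$ is positive on $\pi_2D_2\setminus\{0\}$, so $\|w_2\|\le C\Delta$ and $\|\pi_1w_1-v^*\|\le C\varepsilon$. If $u^*>0$, apply Lemma 3.3(b) to $w_1$. If $u^*=0$, then $s_0$ is a multiple of $(1,0,0)$. The $u$-coordinate of $w_1$ is then $O(\Delta)$, and Lemma 3.3(a) gives (8). The case $t^*<u^*$ is symmetric.

Suppose finally that $u^*=t^*$, and let $w_j^*$ be the unique preimage of $v^*$ in $D_j$. Lemma 3.3(b), homogeneity, and the positive curvature of a base of $\mathcal P_\alpha$ at this point give

$$
\operatorname{dist}(w_j,\mathbb R_+w_j^*)\le C\operatorname{dist}(\pi_jw_j,\mathbb R_+v^*)\le C'\Delta^{1/2}.
$$

So $w$ is within $C\Delta^{1/2}$ of a point $(\sigma_1w_1^*,\sigma_2w_2^*)$ with $\sigma_j\ge0$. Applying $\pi_0$ shows that $|\sigma_1+\sigma_2-1|\le C(\varepsilon+\Delta^{1/2})$. Dividing this point by $\sigma_1+\sigma_2$ gives a point of $\Lambda$, and (8) follows because $2/\nu\le1/2$.

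*Step 4: growth.* Let $v^*$ be a nonzero boundary point. By (4), $\varphi\ge c\varepsilon^2$, so (8) gives $(\mathrm U_\nu)$. If also $s^*\ne0$, take $s_0=s^*$. Then $\varphi\ge c(\Delta+\varepsilon^2)$, and (8) gives $(\mathrm U_{\nu/2})$.

In the remaining cases we prove $\operatorname{dist}(w,\Lambda)\le C\varepsilon$, which gives $(\mathrm U_2)$ and hence both assertions. For $v^*=0$ this was noted in Step 1. For $v^*\in\operatorname{int}K^*$ and $\varepsilon>0$, fix a small $\rho>0$ and choose a bounded preimage $w'$ of $v^*-\rho(\pi_0w-v^*)/\varepsilon$. Then $(\rho w+\varepsilon w')/(\rho+\varepsilon)$ lies in $\Lambda$, within $C\varepsilon$ of $w$. ■

**Remark 3.1:** The semidefinite cone of order two is linearly isomorphic to every three-dimensional circular cone. The lift (7) can therefore be written with circular cones and linear constraints.

## 4. Local convergence analysis

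Throughout this section, (P) is regular and $\tau>0$ is fixed.

### 4.1. From growth to rates

Part (a) of the next theorem is of a well-known type [4,17]. Part (b) produces actual slow sequences. Its control function $\varphi/r^\delta$ comes from the proof of the gradient conjecture by Kurdyka, Mostowski and Parusiński [18]. We also use semialgebraic selection and termwise differentiable Puiseux expansions of one-variable semialgebraic functions [19].

**Theorem 4.1 (Growth and rate):**

(a) *If $(\mathrm U_2)$ holds, then from every $\lambda^0$ we have*
$$\operatorname{dist}(\lambda^{k+1},\Lambda)\le(1+c\tau)^{-1}\operatorname{dist}(\lambda^k,\Lambda),$$
*with $c$ independent of $\tau$. If $(\mathrm U_d)$ holds with $d>2$, then $\operatorname{dist}(\lambda^k,\Lambda)=O(k^{-1/(d-2)})$ and $\varphi(\lambda^k)=O(k^{-d/(d-2)})$.*

(b) *If $(\mathrm L_d)$ holds with $d>2$, there is an open set $\mathcal O$, whose closure contains $\Lambda$, such that for each $\lambda^0\in\mathcal O$ there is $c>0$ with*

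$$
\operatorname{dist}(\lambda^k,\Lambda)\ge ck^{-1/(d-2)},\qquad \varphi(\lambda^k)\ge ck^{-d/(d-2)}\qquad(k\ge1).
$$

**Proof:** Put $g=(\lambda^k-\lambda^{k+1})/\tau\in\partial\varphi(\lambda^{k+1})$. For every $\lambda\in\Lambda$, the subgradient inequality gives

$$
\|\lambda^k-\lambda\|^2\ge\|\lambda^{k+1}-\lambda\|^2+2\tau\varphi(\lambda^{k+1})+\tau^2\|g\|^2. \tag{9}
$$

In particular, balls centred in $\Lambda$ are invariant.

(a) Write $\rho_k=\operatorname{dist}(\lambda^k,\Lambda)$, and assume $\rho_{k+1}>0$. Since $\|g\|\ge\varphi(\lambda^{k+1})/\rho_{k+1}$, inequality (9) yields

$$
\rho_k\ge\rho_{k+1}+\tau\varphi(\lambda^{k+1})/\rho_{k+1}\ge\rho_{k+1}+c\tau\rho_{k+1}^{d-1}.
$$

For $d=2$, this is the assertion. For $d>2$, it shows that $\rho_k^{2-d}$ increases by at least a positive constant at each step. Summing (9) and using the monotonicity of $\varphi(\lambda^k)$ gives $\varphi(\lambda^{2k})\le\rho_k^2/(2\tau k)$.

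(b) Fix $\lambda^\circ\in\operatorname{ri}\Lambda$. Choose $\rho>0$ so small that all points of $\operatorname{aff}\Lambda$ within $2\rho$ of $\lambda^\circ$ belong to $\Lambda$. Let $\mathbb B$ be the closed ball of radius $\rho$ about $\lambda^\circ$.

*Step 1: the exact exponent.* The function $\min\{\varphi(\lambda):\lambda\in\mathbb B,\ r(\lambda)=\sigma\}$ is semialgebraic, finite and positive for small $\sigma>0$. It is therefore asymptotic to a multiple of $\sigma^\delta$ for some rational $\delta$.

A homothety with centre $\lambda^\circ$ and ratio $\eta<1$ multiplies $r$ by $\eta$, and multiplies $\varphi$ by at most $\eta$. Applying it to the sequence in $(\mathrm L_d)$ shows that $\delta\ge d$. It thus suffices to prove the assertion with $\delta$ in place of $d$.

Put $R:=\varphi/r^\delta$. Then $R\ge c_0>0$ on $\mathbb B\setminus\operatorname{aff}\Lambda$. Applying the homothety of ratio $1/2$ to the minimizers, we also obtain a constant $C_0$ with the following property: for every small $\sigma$, some point within $\rho/2$ of $\lambda^\circ$ has $r=\sigma$ and $R\le C_0$.

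*Step 2: a gradient inequality.* We claim that, for some $\epsilon>0$,

$$
\|g\|\,r(\lambda)\ge(\delta-r(\lambda)^\epsilon)\,\varphi(\lambda) \tag{10}
$$

whenever $\lambda\in\mathbb B$, $r(\lambda)>0$ is small, $R(\lambda)\le8C_0$ and $g\in\partial\varphi(\lambda)$.

Among such pairs with $r(\lambda)=\sigma$, select semialgebraically a pair $(\lambda(\sigma),g(\sigma))$ for which $\|g\|\sigma/\varphi(\lambda)$ is within $\sigma$ of its infimum. Decompose $\lambda(\sigma)-\lambda^\circ=\lambda_T+\lambda_N$ along $L$ and $L^\perp$. The functions $\lambda_T$, $\lambda_N/\sigma$ and $R(\lambda(\sigma))$ are bounded, and the last has a positive limit. Their Puiseux expansions give, for some $\epsilon'>0$,

$$
\|\lambda_T'\|=O(\sigma^{\epsilon'-1}),\qquad \|\lambda_N'\|=1+O(\sigma^{\epsilon'}),\qquad (\varphi\circ\lambda)'=(\delta+O(\sigma^{\epsilon'}))\,\varphi/\sigma .
$$

For every unit vector $\zeta\in L$, the point $\lambda^\circ+\lambda_T+\rho\zeta$ belongs to $\Lambda$. The subgradient inequality at these points yields $\rho\|\Pi_Lg\|\le\sigma\|g\|$.

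The function $\sigma'\mapsto\varphi(\lambda(\sigma'))-\langle g(\sigma),\lambda(\sigma')\rangle$ is minimized at $\sigma'=\sigma$. Consequently

$$
(\varphi\circ\lambda)'=\langle g,\lambda_T'+\lambda_N'\rangle\le\|g\|(1+O(\sigma^{\epsilon'})).
$$

This proves (10) for any $\epsilon<\min\{\epsilon',1\}$.

*Step 3: one iteration.* Let $\lambda\in\mathbb B$ have $R\le4C_0$ and small $r>0$. Mark quantities at $\lambda^+=\operatorname{prox}_{\tau\varphi}(\lambda)$ with a plus sign, and put $g=(\lambda-\lambda^+)/\tau$. Since $\varphi\ge\varphi^++\tau\|g\|^2$, we have $\tau\|g\|=O(r^{\delta/2})=o(r)$. Hence $r^+=(1+o(1))r$ and $R^+\le(1+o(1))R$, so (10) applies at $\lambda^+$. Define

$$
\omega:=\tau\|g\|/r^+=O(r^{\delta/2-1}),\qquad \chi:=\|g\|r^+/\varphi^+\ge\delta-(r^+)^\epsilon .
$$

Then $r/r^+\le1+\omega$ and $\varphi/\varphi^+\ge1+\chi\omega$. Therefore

$$
\log R^+-\log R\le\delta\omega-\log(1+\chi\omega)\le\big((r^+)^\epsilon+\delta^2\omega/2\big)\,\omega. \tag{11}
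$$

We have $r^+\asymp(\varphi^+)^{1/\delta}$ and $\omega\le2\log(\varphi/\varphi^+)$. Thus, for some $\eta>0$,

$$
\log R^+-\log R\le C(\varphi^+)^\eta\log(\varphi/\varphi^+)\le C_1\big(\varphi^\eta-(\varphi^+)^\eta\big). \tag{12}
$$

We also distinguish two kinds of steps.

- If $\chi>2\delta$, the first inequality in (11) gives $\log R^+-\log R\le-\delta\omega/2$.
- If $\chi\le2\delta$, then $\omega=\tau\chi\varphi^+/(r^+)^2\le C(r^+)^{\delta-2}$.

*Step 4: the slow sequences.* Let $\mathcal U$ consist of the points of $D\cap\operatorname{int}\mathbb B$ with $R<2C_0$ and $0<\varphi<\varphi_0$. Choose $\varphi_0$ so small that Step 3 applies and $C_1\varphi_0^\eta\le\log2$. For a sequence entering $\mathcal U$, induction using (12) gives $c_0\le R\le4C_0$ at all subsequent iterates.

The increases of $\log R$ are summable by (12), and $\log R$ is bounded below. Hence the numbers $\omega_k$ from steps of the first kind have a finite sum. Put $a_k=r(\lambda^k)^{2-\delta}$, so that $a_{k+1}\le a_k(1+\omega_k)^{\delta-2}$. At a step of the second kind,

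$$
a_{k+1}-a_k\le(\delta-2)\omega_ka_{k+1}\le C.
$$

It follows that $a_k\le C'k$. This bound and $\varphi\ge c_0r^\delta$ give both required inequalities.

Finally, $\mathcal U$ is relatively open in $D$, so $\operatorname{prox}_{\tau\varphi}^{-1}(\mathcal U)$ is open. By Step 3, it contains the points found in Step 1 when $\sigma$ is small, and thus it meets $\mathbb B$. Let $\mathcal O$ be the union of these open sets over all admissible $\lambda^\circ$ and $\rho$. ■

### 4.2. The optimal rates

We say that a lower bound holds *on an open set of starts* if it holds in the sense of Theorem 4.1(b).

**Theorem 4.2 (Gap theorem):** *Let $K$ be any proper cone, take any lift of $K$, and let (P) be regular with $s^*=0$. Exactly one of the following holds.*

(a) *From every $\lambda^0$ in some neighbourhood of $\operatorname{ri}\Lambda$, the distance $\operatorname{dist}(\lambda^k,\Lambda)$ converges Q-linearly with ratio at most $(1+c\tau)^{-1}$.*

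(b) *On an open set of starts, $\|x^k-x^*\|\ge c/k$ and $\operatorname{dist}(\lambda^k,\Lambda)\ge c/\sqrt k$.*

*Case (b) holds for every lift if $K^*$ has a contact order different from $2$ at $v^*$, or if the smallest face of $K^*$ containing $v^*$ is not exposed.*

**Proof:** By (4), $\varphi\asymp\|\pi\lambda-v^*\|^2$ on $D$ and $\|x^k-x^*\|\asymp\varphi(\lambda^k)^{1/2}$. In case (a) of Lemma 3.1, we get $\varphi\ge cr^2$. On small balls centred in $\operatorname{ri}\Lambda$, which are invariant, $r=\operatorname{dist}(\cdot,\Lambda)$. The proof of Theorem 4.1(a) therefore gives (a).

In case (b) of Lemma 3.1, condition $(\mathrm L_4)$ holds, and Theorem 4.1(b) gives (b). The two conclusions are incompatible. The last assertion follows from Lemmas 3.1 and 3.2. ■

For example, let $K$ be the doubly nonnegative cone of order at least two. The extreme ray of $K^*$ generated by $e_1e_1^T$ is not exposed, because $X\in K$ and $X_{11}=0$ imply $X_{12}=0$. Every lift of $K$ is therefore slow at this multiplier.

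We can now prove the main result.

**Theorem 4.3 (Optimal rates for $p$-order and power cones):** *Let $K$ be $\mathcal K_p$ or $\mathcal P_\alpha$ with rational $q\neq2$. Put $\nu=\max\{4,q\}$, and let $\bar s,\bar v$ be as in (5).*

(a) *For every regular program, the multipliers of the direct method converge Q-linearly with ratio at most $(1+c\tau)^{-1}$, and $x^k$ converges R-linearly.*

(b) *For every lift and every regular program with $(s^*,v^*)=(0,\bar v)$, on an open set of starts,*

$$
\|x^k-x^*\|\ge ck^{-\nu/(2\nu-4)},\qquad \operatorname{dist}(\lambda^k,\Lambda)\ge ck^{-1/(\nu-2)} .
$$

(c) *Suppose that $q>4$. For every lift and every regular program with the strictly complementary pair $(s^*,v^*)=(\bar s,\bar v)$, on an open set of starts,*

$$
\|x^k-x^*\|\ge ck^{-q/(q-4)},\qquad \operatorname{dist}(\lambda^k,\Lambda)\ge ck^{-2/(q-4)} .
$$

(d) *For the lift (7), every regular program and every start,*

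$$
\|x^k-x^*\|=O(k^{-\nu/(2\nu-4)}),\qquad \operatorname{dist}(\lambda^k,\Lambda)=O(k^{-1/(\nu-2)}).
$$

*Under strict complementarity, $\operatorname{dist}(\lambda^k,\Lambda)=O(k^{-2/(q-4)})$ if $q>4$. If $q\le4$, this distance then converges Q-linearly with ratio at most $(1+c\tau)^{-1}$.*

**Proof:** (a) For the direct method, $\varphi$ is strongly convex. Apply Theorem 4.1(a) and (4).

(b) Lemmas 3.1 and 3.2 give $(\mathrm L_4)$. Along the midpoints in (6), we have $\varphi\le C\sigma^{2q}\le C'r^q$, which gives $(\mathrm L_q)$. Apply Theorem 4.1(b) with $d=\nu$, and use $\|x^k-x^*\|\asymp\varphi(\lambda^k)^{1/2}$.

(c) Along the same midpoints, (4) gives $\varphi\le C\sigma^q\le C'r^{q/2}$. Thus $(\mathrm L_{q/2})$ holds. Apply Theorem 4.1(b), and note that $\varphi(\lambda^k)\le C\|x^k-x^*\|$ along bounded sequences.

(d) Combine Lemma 3.4, Theorem 4.1(a) and $\|x^k-x^*\|^2\le C\varphi(\lambda^k)$. ■

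**Remark 4.1:** The slowdown also affects nearby data. For the projection of a vector $z$ onto $K$, we have $\vartheta(v)=\frac12\|v\|^2+\langle v,z\rangle$ and $x^k-x^*=\pi\lambda^k-\Pi_{K^*}(-z)$. Each proximal step is nonexpansive in $\lambda$ and $\tau\|\pi\|$-Lipschitz in $z$. Hence $x^k-x^*$ is $Ck$-Lipschitz in $z$.

Fix a slow start in Theorem 4.3(b), and put $\kappa=\nu/(2\nu-4)$. The bound $\|x^k-x^*\|\ge ck^{-\kappa}$ persists for $\|z+\bar v\|\le c'k^{-1-\kappa}$. So for Gaussian $z$ and this start, the expected error is bounded below by a negative power of $k$. For the direct method it decays geometrically.

### 4.3. The KKT error bound

The KKT set of $(\mathrm P_{\rm lift})$ is $\{x^*\}\times\mathcal Y\times\Lambda$, where $\mathcal Y=\{y:As^*+By\in\mathcal C\}$. The *error bound* holds at a KKT point if, near that point, the distance to this set is at most a constant times

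$$
\|\nabla f(x)-M^T\pi\lambda\|+\|B^T\lambda\|+\|\lambda-\Pi_{\mathcal C^*}(\lambda-AG(x)-By)\| .
$$

This is the metric subregularity condition used to prove local linear convergence of splitting methods [10]. It always holds for the direct formulation of a regular program, whose KKT system reduces to a strongly monotone Lipschitz complementarity problem for $\nabla\vartheta$.

**Theorem 4.4 (The exceptional exponents):**

(a) *Let $K$ be $\mathcal K_p$ or $\mathcal P_\alpha$ with $q\notin\{4/3,2,4\}$, and let (P) be regular with $(s^*,v^*)=(\bar s,\bar v)$. For every lift with bounded fibres, the error bound fails at every KKT point.*

(b) *If $p\in\{4/3,2,4\}$, then $\mathcal K_p$ has a lift with bounded fibres for which the error bound holds for every regular program with $s^*\ne0$ and $v^*\ne0$.*

**Proof:** (a) Suppose that the bound holds at $(x^*,y',\lambda')$. For $z\in\mathcal C$ and $\lambda\in\mathcal C^*$, the projection inequality gives

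$$
\|\lambda-\Pi_{\mathcal C^*}(\lambda-z)\|^2\le\langle\lambda,z\rangle .
$$

Put $S=\{(s,y):As+By\in\mathcal C\}$, and let $r'$ denote the distance to $\operatorname{aff}(\{s^*\}\times\mathcal Y)$. Apply the error bound to $(x^*,y',\lambda)$ with $\lambda\in D$. Apply it also to $(x,y,\lambda')$ with $(s,y)\in S$, where $G(x)=s$ and $\|x-x^*\|\le C\|s-s^*\|$. This gives

$$
r(\lambda)\le C\big(\|\pi\lambda-v^*\|+\langle s^*,\pi\lambda\rangle^{1/2}\big),\qquad 
r'(s,y)\le C\big(\|s-s^*\|+\langle v^*,s\rangle^{1/2}\big). \tag{13}
$$

Homotheties centred at $\lambda'$ and $(s^*,y')$ extend these inequalities to all bounded subsets of $D$ and $S$.

The cones $D$ and $S$ now play symmetric roles. Both are spectrahedral, and both have bounded preimages over $K^*$ and $K$, respectively; for $S$ this follows from bounded fibres. By (2), their matrices satisfy

$$
\operatorname{tr}\big(J(As+By)\,J'\lambda\big)=\langle s,\pi\lambda\rangle\qquad\text{on }\operatorname{span}S\times\operatorname{span}D. \tag{14}
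$$

Lemma 3.2 uses only the first two of these properties. Interchanging the cones if necessary, we may assume that $q>2>p$. We show that $q=4$.

Take $\lambda_\pm(\sigma)$ and $\lambda(\sigma)$ from Lemma 3.2. Since $h\perp s^*$, we have $\langle s^*,\pi\lambda_\pm\rangle=O(\sigma^q)$. By (6) and (13),

$$
r(\lambda_\pm)=O(\sigma),\qquad c\sigma^2\le r(\lambda(\sigma))\le C\sigma^{q/2}=o(\sigma).
$$

In particular, $q\le4$. Moreover, along a subsequence, the $L^\perp$-components of $(\lambda_\pm-\lambda^\circ)/\sigma$ converge to opposite vectors $\pm\zeta\in\operatorname{span}D$, with $\pi\zeta=h$.

Fix $y^\circ\in\operatorname{ri}\mathcal Y$. The positive semidefinite matrices $J'\lambda^\circ$ and $J(As^*+By^\circ)$ have orthogonal ranges. Use the block indices $1,2,3$ for the range of the first, their common kernel, and the range of the second. Matrices arising from $\Lambda$ are supported in block $(1,1)$, and those arising from $\mathcal Y$ in block $(3,3)$.

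The principal submatrix with indices $2,3$ is positive semidefinite for both $J'\zeta$ and $-J'\zeta$, so it vanishes. By (14), block $(3,3)$ of the bounded positive semidefinite matrix $J'\lambda_+$ is $O(\sigma^q)$. Its third block row is thus $O(\sigma^{q/2})=o(\sigma)$. Consequently, $J'\zeta$ is supported in blocks $(1,1)$, $(1,2)$ and $(2,1)$.

Now take $s=s^*+\sigma h+O(\sigma^p)\in K$, with a bounded preimage $(s,y)\in S$, and put $U=J(As+By)$. Since $\langle v^*,s\rangle=O(\sigma^p)$, identity (14) gives $U_{11}=O(\sigma^p)$. The second inequality in (13) gives $U_{22}=O(\sigma^{p/2})$. Positive semidefiniteness then gives $U_{12}=O(\sigma^{3p/4})$. Therefore

$$
\sigma+O(\sigma^p)=\langle s,h\rangle=\operatorname{tr}(U\,J'\zeta)=O(\sigma^{3p/4}).
$$

It follows that $p\le4/3$, that is, $q\ge4$. Hence $q=4$. In the original labelling this means $q\in\{4/3,4\}$, a contradiction.

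(b) For $p=2$, use the direct formulation. For $p=4$, use the lift

$$
\xi_i^2\le\mu_it,\qquad \mu_i^2\le u_it,\qquad \sum_iu_i\le t, \tag{15}
$$

where the first two families are semidefinite constraints of order two. It is strictly feasible and has bounded fibres.

At the solution, $t>0$ and all constraints are active. Locally they are the smooth convex inequalities $\xi_i^2/t\le\mu_i$, $\mu_i^2/t\le u_i$ and $\sum u_i\le t$. A combination of their gradients with vanishing $\mu$- and $u$-components has coefficients $(2\eta\mu_i/t,\ \eta,\ \eta)$ for some $\eta$. Its remaining part is $\eta$ times the nonzero gradient of $\sum\xi_i^4/t^3-t$. Since $M$ is surjective, the active gradients are linearly independent. The multipliers have the same form, with $\eta>0$ because $v^*\ne0$.

The Hessian of the Lagrangian is positive semidefinite. A null direction has $\Delta x=0$, hence $\Delta t=0$. The terms $\eta\mu_i^2/t$ then force $\Delta\mu_i=0$. If the direction is tangent to the constraints with positive multipliers, it also has $\Delta u_i=0$. Thus constraint nondegeneracy and the strong second-order sufficient condition hold. For second-order cone programs, these two conditions imply strong regularity of the KKT system [20], and hence the error bound.

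For $p=4/3$, use (7), in which $D_0$ is exactly the cone (15). Two of its KKT equations determine $x=\nabla f^*(M^T\pi_0w)$ and the multiplier $\mathcal A_0w$ as Lipschitz functions of $w$. The remaining equations form the KKT system of

$$
\min\{\vartheta(\pi_0w):w\in D_0\}.
$$

The preceding argument applies to this program, with the roles of $s^*$ and $v^*$ exchanged. ■

## 5. Concluding remarks

For $p$-order and power cones with rational $q\ne2$, no strictly feasible semidefinite lift retains the linear convergence of ALM on all regular programs. This gives a rigorous reason for the direct treatment advocated in [1]. Semidefinite blocks of larger order do not help, since the optimal exponents are attained with blocks of order two. Strict complementarity restores linear convergence for a suitable lift precisely when $q\le4$.

Our results concern exact subproblems, a fixed penalty and convex regular programs. The lower bounds hold on an open set of initial multipliers, and need not hold for every initialization. We make no claim for lifts without strict feasibility, or, in Theorem 4.4, for lifts with unbounded fibres. It remains open to determine the optimal exponent for a general semidefinite representable cone, and the best Hölder exponent that can replace the error bound in Theorem 4.4(a).

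## References

[1] Lu Y, Ma HM, Xue DY, Chen JS. Augmented Lagrangian method for nonlinear circular conic programs: a local convergence analysis. Optimization. 2024. doi:10.1080/02331934.2024.2370426

[2] Ben-Tal A, Nemirovski A. Lectures on modern convex optimization. Philadelphia: SIAM; 2001.

[3] Rockafellar RT. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math Oper Res. 1976;1:97–116.

[4] Luque FJ. Asymptotic convergence analysis of the proximal point algorithm. SIAM J Control Optim. 1984;22:277–293.

[5] Cui Y, Sun D, Toh KC. On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming. Math Program. 2019;178:381–415.

[6] Sun D, Sun J, Zhang L. The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming. Math Program. 2008;114:349–391.

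[7] Hang NTV, Sarabi E. Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627.

[8] Sturm JF. Error bounds for linear matrix inequalities. SIAM J Optim. 2000;10:1228–1248.

[9] Lindstrom SB, Lourenço BF, Pong TK. Optimal error bounds in the absence of constraint qualifications with applications to the p-cones and beyond. arXiv:2109.11729.

[10] Ding L, Lu H, Yang J. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.

[11] Fawzi H, Gouveia J, Parrilo PA, Saunderson J, Thomas RR. Lifting for simplicity: concise descriptions of convex sets. SIAM Rev. 2022;64:866–918.

[12] Scheiderer C. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121.

[13] Coey C, Kapelevich L, Vielma JP. Solving natural conic formulations with Hypatia.jl. INFORMS J Comput. 2022;34:2686–2699.

[14] Bonnans JF, Shapiro A. Perturbation analysis of optimization problems. New York: Springer; 2000.

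[15] Netzer T, Plaumann D, Schweighofer M. Exposed faces of semidefinitely representable sets. SIAM J Optim. 2010;20:1944–1955.

[16] Reznick B. Forms derived from the arithmetic-geometric inequality. Math Ann. 1989;283:431–464.

[17] Bolte J, Nguyen TP, Peypouquet J, Suter BW. From error bounds to the complexity of first-order descent methods for convex functions. Math Program. 2017;165:471–507.

[18] Kurdyka K, Mostowski T, Parusiński A. Proof of the gradient conjecture of R. Thom. Ann of Math. 2000;152:763–792.

[19] Bochnak J, Coste M, Roy MF. Real algebraic geometry. Berlin: Springer; 1998.

[20] Bonnans JF, Ramírez H. Perturbation analysis of second-order cone programming problems. Math Program. 2005;104:205–227.
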